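# Gradient-free mirror descent with an inexact oracle on the simplex: a proof without concentration of measure

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems of Gasnikov, Lagunovskaya, Usmanova and Fedorenko for two-point mirror descent on the simplex. The algorithms, assumptions, noise levels and constants are unchanged, and every dimension $n\ge2$ is covered. In the smooth case, the usual estimates for the largest coordinate of a random direction are replaced by a bound on the trace of a Hessian. The argument uses convexity, the divergence theorem and two moments of one coordinate on the sphere. With a different step size, it also removes a logarithmic factor from the number of iterations.

**Keywords:** mirror descent, gradient-free methods, inexact oracle, stochastic optimization, spherical means.

## 1. Introduction

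Consider, as in the example of Nesterov that opens [1], someone who divides a unit of resource among $n$ uses, and so chooses a point of

$$S_n(1)=\Big\{x\ge0:\ \sum_{i=1}^n x_i=1\Big\}.$$

The loss is convex and random, and it can be measured only with an error of size $\delta$. At each step this person compares the current allocation with a nearby one in a random direction $e$. The difference gives a substitute $g$ for the gradient, which is used in a mirror descent step.

The main result of [1], Theorem 3 there, concerns smooth losses and directions uniform on the Euclidean sphere. It says that, up to an explicit noise level, expected accuracy $\varepsilon$ is reached in

$$N=\left\lceil 80M_2^2\ln^2n/\varepsilon^2\right\rceil$$

steps, where $M_2$ is the root mean square Euclidean Lipschitz constant. The difficult part of the proof is the estimate of $E\|g\|_\infty^2$. Is that estimate needed? Is the second logarithm, which it produces, needed?

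We show that neither is. The cost of a step is the Taylor remainder of a convex potential whose Hessian has trace at most $1/\beta$, where $\beta$ is the inverse step size. The mean of such a function over a sphere is bounded by the divergence theorem, which is needed anyway to compute $Eg$. This proves the theorem as stated. With a different $\beta$, it also gives $N=\lceil 88M_2^2\ln n/\varepsilon^2\rceil$.

The earlier analyses known to us of this randomization on the simplex all estimate moments of $\|e\|_\infty$. In [1] this rests on concentration of measure and a quoted bound. Detailed estimates for $n\ge8$, with larger constants, are the subject of [2], which uses moments of all orders, gamma-function inequalities and optimization over the order. The shortest treatment we know is Shamir's [3], for a symmetric difference, with an unspecified constant and without smoothness. It uses concentration on the sphere, concentration of the Gaussian norm and the tail of a Gaussian maximum. None of these tools appears below. Rates with a single logarithm were already known for other algorithms, with directions on the discrete cube [4] or the $l_1$ sphere [5].

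Sections 2 and 3 contain standard arguments, written out so that no result of [1] is assumed. These are the potential inequality for dual averaging [6, 7, 8] and smoothing over a ball [9, 10]. They already give the nonsmooth Theorem 2 of [1]. Section 4 contains the lemma that replaces concentration, and Section 5 deduces the main theorem. Theorems 2 and 3 carry their numbers from [1].

The lemma has precedents. Bounding exponential weights by a weighted mean of squared coordinates is classical in bandit theory [11], and the trace of the Hessian of a potential is used in [8]. The closest work is Akiyama's [12] on unconstrained Gaussian search under a trace-norm bound on the Hessian of the objective. That proof also averages a Taylor remainder over rotations about an axis, and combines this with the Gaussian Poincaré inequality and a Bochner identity. Here the averaging is applied to the mirror descent potential, whose convexity makes those further tools unnecessary.

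## 2. The mirror descent method for stochastic optimization problems

Let $n\ge2$ and $\varepsilon>0$. The problem is

$$f(x)=E_\eta[f(x;\eta)]\to\min_{x\in S_n(1)},\tag{1}$$

with a minimizer $x^*$ and optimal value $f_*$. As in [1], the functions and the conditions on them extend to an open convex neighbourhood of the simplex containing all possible query points. The symbol $\nabla$ also denotes subgradients. We use the following **conditions**.

1. The function $f(x;\eta)$ is convex in $x$.
2. $E_\eta[\nabla_xf(x;\eta)]=\nabla f(x)$.
3. With probability one, $\|\nabla_xf(x;\eta)\|_\infty\le M$ for all $x$. The weaker condition 3a is $E_\eta\|\nabla_xf(x;\eta)\|_\infty^2\le M^2$ for all $x$.
4. The function $f(\cdot\,;\eta)$ is $M_2(\eta)$-Lipschitz in the Euclidean norm, and $M_2^2=E[M_2(\eta)^2]<\infty$.
5. Its gradient is $L_2(\eta)$-Lipschitz in the Euclidean norm, and $L_2^2=E[L_2(\eta)^2]<\infty$.

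Given vectors $g^1,g^2,\dots$, put $y^0=0$ and $y^t=g^1+\dots+g^t$. The method has one parameter $G>0$:

$$x_i^t=\frac{\exp(-y_i^{t-1}/\beta_t)}{\sum_{l=1}^n\exp(-y_l^{t-1}/\beta_t)},\qquad \beta_t=G\sqrt{\frac t{\ln n}},\qquad \bar x^N=\frac1N\sum_{t=1}^Nx^t.\tag{2}$$

Define the potential and its Taylor remainder by

$$\Phi_t(y)=\beta_t\ln\Big(\frac1n\sum_{i=1}^n\exp(-y_i/\beta_t)\Big),\qquad D_t(v)=\Phi_t(y^{t-1}+v)-\Phi_t(y^{t-1})+\langle x^t,v\rangle .$$

Let $q\in S_n(1)$ have coordinates proportional to $\exp(-y_i/\beta_t)$. Differentiation gives

$$\nabla\Phi_t(y)=-q,\qquad \beta_t\nabla^2\Phi_t(y)=\operatorname{diag}(q)-qq^T.$$

The last matrix has trace at most $1$. Its quadratic form at $v$ is the variance of the numbers $v_i$ under $q$, so it lies between $0$ and $(\max_iv_i-\min_iv_i)^2/4$. Thus $D_t$ is convex. Since $D_t(0)=0$ and $\nabla D_t(0)=0$, we obtain

$$0\le D_t(v)\le\min\Big\{\frac{\|v\|_\infty^2}{2\beta_t},\ \frac{\|v\|_2^2}{4\beta_t}\Big\},\qquad \operatorname{tr}\nabla^2D_t(v)\le\frac1{\beta_t}.\tag{3}$$

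**Theorem 1.** *For any vectors $g^1,\dots,g^N$,*

$$\sum_{t=1}^N\langle g^t,x^t-x^*\rangle\le\beta_N\ln n+\sum_{t=1}^ND_t(g^t).$$

**Proof.** The number $\exp\Phi_t(y)$ is the power mean of order $1/\beta_t$ of the numbers $\exp(-y_i)$. Hence $\Phi_{t+1}\le\Phi_t$. Since $\Phi_1(0)=0$,

$$\sum_{t=1}^N\big(\langle g^t,x^t\rangle-D_t(g^t)\big)=\sum_{t=1}^N\big(\Phi_t(y^{t-1})-\Phi_t(y^t)\big)\le-\Phi_N(y^N)\le\beta_N\ln n+\min_iy_i^N.$$

Finally, $\min_iy_i^N\le\langle y^N,x^*\rangle$. □

## 3. The gradient-free method with an inexact oracle and nonsmooth problems

The oracle is that of [1].

**Assumption 1.** *A query at $x$ returns $f(x;\eta)$ plus an error of modulus at most $\delta$. The error may be random and may depend on $\eta$, but it does not depend on $x$.*

**Assumption 2.** *At step $t$, two queries are allowed with the same fresh independent copy $\eta^t$ of $\eta$.*

Fix $p\in\{1,2\}$ and $\mu>0$. Let $e$ and $u$ be uniform on the unit sphere and the unit ball of the $l_p$ norm, respectively. Put $\nu(e)=(\operatorname{sign}e_i)_{i=1}^n$ for $p=1$, and $\nu(e)=e$ for $p=2$. At step $t$, draw an independent copy $e^t$ of $e$ and use in (2) the vector

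$$g^t=\frac n\mu\big(f(x^t+\mu e^t;\eta^t)-f(x^t;\eta^t)+\xi^t\big)\,\nu(e^t),\tag{4}$$

where $\xi^t$ is the difference of the two errors. Write $E_t$ for expectation given the history before step $t$. We use only two consequences of Assumption 1. First, $|\xi^t|\le2\delta$. Second, $E_t[\xi^t\nu(e^t)]=0$, because the errors do not depend on the direction and $E\nu(e)=0$.

For a Lipschitz function $h$ on the ball, the divergence theorem takes the form (see Appendix 1)

$$n\,E[h(e)\nu(e)]=E[\nabla h(u)].\tag{5}$$

Therefore $E_tg^t=E_u\nabla f(x^t+\mu u)$. Suppose that $\mu$ is small enough that

$$E_uf(x^*+\mu u)\le f_*+\varepsilon/2.\tag{6}$$

Convexity of $f$ and Jensen's inequality then give

$$\langle E_tg^t,x^t-x^*\rangle\ge E_u\big[f(x^t+\mu u)-f(x^*+\mu u)\big]\ge f(x^t)-f_*-\varepsilon/2.$$

Introduce the martingale differences $\zeta_t=\langle E_tg^t-g^t,x^t-x^*\rangle$. By Theorem 1,

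$$f(\bar x^N)-f_*\le\frac1N\sum_{t=1}^Nf(x^t)-f_*\le\frac\varepsilon2+\frac1N\Big(\beta_N\ln n+\sum_{t=1}^ND_t(g^t)+\sum_{t=1}^N\zeta_t\Big).\tag{7}$$

Both $\beta_N\ln n$ and $\sum_{t\le N}G^2/(2\beta_t)$ are at most $G\sqrt{N\ln n}$. Consequently, (6) and the bound

$$E\,D_t(g^t)\le\frac{G^2}{2\beta_t},\qquad t=1,\dots,N,\tag{8}$$

together imply

$$Ef(\bar x^N)-f_*\le\frac\varepsilon2+2G\sqrt{\frac{\ln n}N}\le\varepsilon\qquad\text{for }N\ge\frac{16G^2\ln n}{\varepsilon^2}.\tag{9}$$

It remains to check (6) and (8). For $p=1$ this is immediate.

**Theorem 2.** *Let Assumptions 1, 2 hold with $\delta\le\varepsilon/4$, and let conditions 1, 2, 3a hold. Run (2), (4) with $p=1$, $\mu=\varepsilon/(2M)$ and $G=2Mn$. Then $Ef(\bar x^N)-f_*\le\varepsilon$ for*

$$N=\left\lceil\frac{64M^2n^2\ln n}{\varepsilon^2}\right\rceil.$$

*If condition 3 holds and $0<\sigma<1$, then $f(\bar x^N)-f_*\le\varepsilon$ with probability at least $1-\sigma$ for*

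$$N=\left\lceil\frac{128M^2n^2}{\varepsilon^2}\big(\ln n+8\ln\sigma^{-1}\big)\right\rceil.$$

**Proof.** Integrating the subgradient along a segment and using condition 3a gives

$$E_\eta\big(f(x+v;\eta)-f(x;\eta)\big)^2\le M^2\|v\|_1^2.$$

This yields (6), and also $(E\|g^t\|_\infty^2)^{1/2}\le n(M+2\delta/\mu)\le G$. Thus (3) gives (8), and (9) proves the first claim.

Under condition 3 we have $\|g^t\|_\infty\le G$ almost surely. Hence $D_t(g^t)\le G^2/(2\beta_t)$ and $|\zeta_t|\le4G$. Azuma's inequality [13] states that a sum of $N$ martingale differences of modulus at most $K$ exceeds $K\sqrt{2N\ln\sigma^{-1}}$ with probability at most $\sigma$. So, with probability at least $1-\sigma$, the right side of (7) is at most

$$\frac\varepsilon2+\frac{2G}{\sqrt N}\Big(\sqrt{\ln n}+\sqrt{8\ln\sigma^{-1}}\Big)\le\frac\varepsilon2+2G\sqrt{\frac{2(\ln n+8\ln\sigma^{-1})}N}\le\varepsilon.\qquad\square$$

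## 4. One step of mirror descent along a random direction

From now on $p=2$. The vector (4) has the form $se$, and the difficulty is that the scalar $s$ depends on $e$. For smooth losses, however, $s$ lies between two numbers that depend on only one component of $e$. Convexity lets us pass to these two numbers, after which the other $n-1$ components can be averaged by (5).

**Lemma.** *Let $D$ be a smooth convex function on $\mathbb R^n$ with $0\le D(v)\le\|v\|_2^2/(4\beta)$ and $\operatorname{tr}\nabla^2D(v)\le1/\beta$ for all $v$. Fix $a\in\mathbb R^n$ and $\rho\ge0$. If $s$ is any random variable with $|s-n\langle a,e\rangle|\le\rho$, then*

$$E\,D(se)\le\frac1{2\beta}\Big(\frac{5n}{n+2}\|a\|_2^2+\frac{3\rho^2}n\Big).$$

**Proof.** Choose a unit vector $b$ with $a=\|a\|_2b$, and write $e=\tau b+\sqrt{1-\tau^2}\,\omega$. Here $\tau=\langle b,e\rangle$, and $\omega$ is uniform on the unit sphere of $b^\perp$ and independent of $\tau$.

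Let $u'$ be uniform on the unit ball of $b^\perp$, and let $\Delta_\perp$ be the Laplacian along $b^\perp$. By convexity, $\Delta_\perp D\le\operatorname{tr}\nabla^2D$. Fix $z\in\mathbb R^n$ and $r\ge0$. Applying (5) in $b^\perp$ to each partial derivative of $D$ along $b^\perp$ gives

$$\frac d{dr}E\,D(z+r\omega)=E\langle\nabla D(z+r\omega),\omega\rangle=\frac r{n-1}E\,(\Delta_\perp D)(z+ru')\le\frac r{(n-1)\beta}.$$

Integrating from $0$ and using the symmetry of $\omega$, we get for every real $r$

$$E\,D(z+r\omega)\le\frac1{4\beta}\Big(\|z\|_2^2+\frac{2r^2}{n-1}\Big).\tag{10}$$

The variable $s$ lies between the numbers $s_\pm=n\|a\|_2\tau\pm\rho$. Since $D$ is convex and nonnegative,

$$D(se)\le D(s_+e)+D(s_-e).$$

Condition on $\tau$ and apply (10) with $z=s_\pm\tau b$ and $r=s_\pm\sqrt{1-\tau^2}$. Adding the two bounds gives

$$E\,D(se)\le\frac1{2\beta}E\big[(n^2\|a\|_2^2\tau^2+\rho^2)\,w\big],\qquad w=\tau^2+\frac{2(1-\tau^2)}{n-1}.$$

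Finally, $E\tau^2=\frac1n$ and $E\tau^4=\frac3{n(n+2)}$ (Appendix 1), so $Ew=\frac3n$ and $E[\tau^2w]=\frac5{n(n+2)}$. □

## 5. Application of Section 4 to the gradient-free method for smooth problems

Assume conditions 4 and 5, and take the radius and noise level of [1]:

$$\mu=\min\left\{\max\left\{\frac\varepsilon{2M_2},\sqrt{\frac\varepsilon{L_2}}\right\},\ \frac{M_2}{L_2\sqrt{6n}}\right\},\qquad\delta\le\frac{M_2\mu}{\sqrt{96n}}.\tag{11}$$

Since $Eu=0$, these conditions give

$$E_uf(x^*+\mu u)-f_*\le\min\{M_2\mu,\ L_2\mu^2/2\}\le\varepsilon/2,$$

which is (6).

To check (8), condition on the history before step $t$ and on $\eta^t$. This fixes $D_t$ and $a=\nabla_xf(x^t;\eta^t)$, while $e^t$ remains uniform. By (4) and Taylor's formula, $g^t=se^t$ with

$$|s-n\langle a,e^t\rangle|\le\rho:=n\Big(\frac{L_2(\eta^t)\mu}2+\frac{2\delta}\mu\Big).$$

By (3), the Lemma applies with $\beta=\beta_t$. Condition 4 gives $E\|a\|_2^2\le M_2^2$. By (11), each of $L_2\mu/2$ and $2\delta/\mu$ is at most $M_2/(2\sqrt{6n})$, so $E\rho^2\le nM_2^2/6$. Removing the conditioning, we obtain

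$$E\,D_t(g^t)\le\frac{c_nM_2^2}{2\beta_t},\qquad c_n=\frac{5n}{n+2}+\frac12.\tag{12}$$

Here $c_n<11/2$ for all $n$. Also $c_n<5\ln n$ for all $n\ge2$, because $c_2=3<5\ln2$, $c_3=7/2<5\ln3$ and $11/2<5\ln4$.

**Theorem 3.** *Let Assumptions 1, 2 and conditions 1, 2, 4, 5 hold, with $\mu$ and $\delta$ as in (11). Run (2), (4) with $p=2$ and $\beta_t=M_2\sqrt{5t}$. Then*

$$Ef(\bar x^N)-f_*\le\varepsilon\qquad\text{for}\qquad N=\left\lceil\frac{80M_2^2\ln^2n}{\varepsilon^2}\right\rceil.$$

*With $\beta_t=M_2\sqrt{11t/(2\ln n)}$ instead, the same conclusion holds for $N=\lceil88M_2^2\ln n/\varepsilon^2\rceil$.*

**Proof.** The two choices of $\beta_t$ correspond to $G^2=5M_2^2\ln n$ and $G^2=11M_2^2/2$. In both cases (12) gives (8). Apply (9). □

**Remark 1.** The first assertion is Theorem 3 of [1], and the second is additional. The proof uses convexity only of the mean $f$. Under condition 3 one may take $M_2=M\sqrt n$. The second assertion then gives, for this method, the rate $O(M^2n\ln n/\varepsilon^2)$ announced in the introduction of [1].

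**Remark 2.** The calculation in [1, Section 5] bounds the term $3n^2E[\langle a,e\rangle^2\|e\|_\infty^2]$ by $4\|a\|_2^2\ln n$. By symmetry under sign changes and permutations, this term equals $3n\|a\|_2^2E\|e\|_\infty^2$, which is asymptotic to $6\|a\|_2^2\ln n$. That intermediate constant is therefore too small. The proof above shows that the constants in the theorem itself are correct.

## 6. Conclusion

Both gradient-free convergence theorems of [1] follow from the Hessian bounds (3) and the divergence formula (5), with Azuma's inequality for the large-deviation statement. In the smooth case, formula (5) gives both the mean of the gradient estimate and the bound on the mean cost of a step. The discretization error and the oracle noise enter that cost through the single number $\rho$. The resulting constant in (12) is bounded independently of $n$, so randomization on the Euclidean sphere needs only the one logarithm that comes from the entropy of the simplex.

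## Appendix 1

**Formula (5).** For a Lipschitz function $h$ on a convex body $K$ with outer unit normal $\mathbf n$, the divergence theorem [14] states that

$$\int_K\nabla h\,dx=\int_{\partial K}h\,\mathbf n\,dS.$$

For the $l_1$ and $l_2$ balls, $\mathbf n(e)$ is almost everywhere a constant multiple of $\nu(e)$. Hence $E\nabla h(u)=c\,E[h(e)\nu(e)]$, with $c$ independent of $h$. Take $h(z)=z_i$, read off the $i$-th component and sum over $i$. This gives $n=c\,E\langle e,\nu(e)\rangle=c$. In dimension one, which the Lemma uses when $n=2$, the formula is the fundamental theorem of calculus.

**The two moments.** For $p=2$, the variable $\tau$ has the law of $e_1$. Formula (5) with $h(z)=z_1$ and $h(z)=z_1^3$ gives

$$nEe_1^2=1,\qquad nEe_1^4=3Eu_1^2=\frac3n\int_0^1r^2\,nr^{n-1}\,dr=\frac3{n+2}.\qquad\square$$
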